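# Learning Multi-item Auctions with (or without) Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We learn nearly revenue-optimal multi-item multi-bidder auctions when a bidder's values may be strongly correlated across items. In place of independence we assume *log-concavity* or *affiliation*. Fix $\epsilon>0$. Under log-concavity, a $(1-\epsilon)$ fraction of the optimal revenue can be learned from polynomially many samples for a fixed number of additive bidders. Quasi-polynomially many samples suffice for any number of bidders with unit-demand, XOS, or even complementary valuations. Under affiliation, quasi-polynomially many samples suffice for a fixed number of additive bidders with monotone hazard rate marginals.

These results follow from a theorem about arbitrary classes of priors. The sample complexity of nearly optimal auctions is bounded by the Wasserstein metric entropy of the class, at a scale that tolerates a constant error on every item. For markets with two customer segments we prove a converse, so this entropy characterizes polynomial learnability. The main tool is a replica–surrogate mechanism that needs only polynomially many replicas.

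## 1 Introduction

A seller who knows the distribution of bidder values can sell one item optimally [Mye81]. In practice the distribution must be inferred from data, and a large literature asks how much data is needed [CR14].

For several items, Cai and Daskalakis [CD17], extending [MR16, GK16], learned constant-factor approximations for XOS bidders from polynomially many samples. They also proposed a general method: estimate the prior in a weak distance, then design an auction that tolerates the error. Gonczarowski and Weinberg [GW18] later learned auctions that are optimal up to $\epsilon$. All these results assume that each bidder's values are independent across items.

Some assumption is necessary, since arbitrary correlation forces exponentially many samples [DHN14]. Brustle, Cai and Daskalakis [BCD20] replaced independence by graphical models, at a cost exponential in the order of the interactions. Low-dimensional factor models are treated in [CD22]. Both works rely on a short description of the prior that can be estimated accurately.

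Economic theory usually restricts dependence by its *shape*, most often through affiliation [MW82] or log-concavity [CN91]. Both allow perfect correlation and interactions of every order, and neither provides a short description. Estimating a log-concave density in total variation, for example, takes exponentially many samples [KDR19]. To our knowledge, no subexponential bound for nearly optimal auctions was known under either condition, even for one additive bidder.

**Our results.** Fix $\epsilon>0$, and let there be $n$ bidders and $m$ items.

- For additive bidders with log-concave values, $\mathrm{poly}(m)$ samples give revenue $(1-\epsilon)\mathrm{OPT}$, if $n$ is fixed or the bidders are symmetric.
- For any number of bidders with log-concave types, quasi-polynomially many samples give revenue $(1-\epsilon)\mathrm{OPT}$. This covers unit-demand, constrained additive and XOS valuations, as well as complements.
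- For a fixed number of additive bidders with affiliated values, $m^{O(\log m)}$ samples give revenue $(1-\epsilon)\mathrm{OPT}$ under monotone hazard rate (MHR) marginals. With arbitrary marginals in $[0,1]$, they lose at most $\epsilon$ per item.
- For any class of priors, polynomial Wasserstein entropy suffices for polynomial sample complexity. For markets with two segments it is also necessary.

As in [GW18, BCD20], our multi-bidder mechanisms are approximately Bayesian truthful. The incentive error $\beta$ costs only a factor $\mathrm{poly}(1/\beta)$ in samples. With one bidder the mechanisms are exactly truthful. We do not bound running time. Our exponents depend on $\epsilon$, and some depend on $n$, so for independent items [GW18] remains stronger.

**Learning from a Coarse Model.** With so few samples we can only hope for a model that is wrong on every item by a small constant. The robustness theorem of [BCD20] needs the error, summed over all items, to be small compared with the value of one item. For a single bidder this is no obstacle, because discounting the prices absorbs the error. With several bidders, each bidder's incentives depend on the distribution of the other reports, and a small shift in those reports can change her allocation completely.

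Replica–surrogate matching [HKM11, BH11, DW12, RW15] repairs this by converting true types into types distributed according to the model. However, the number of replicas it needs is exponential in the dimension. Theorem 1 needs polynomially many, and its revenue loss has no dimension factor.

**Roadmap and Technical Ideas.** Section 4 proves Theorem 1. We do not fix the surrogates in advance. The replicas may choose any tuple of surrogates that the other bidders cannot distinguish from the model. There are exponentially many tests of this, so tuples of polynomial length can pass them all. The use of tests is in the spirit of [TTV09], and the hybrid argument combining them is Lemma 1 of [CD17]. Discounting prices is an idea attributed to Nisan in [CHK07].

Section 5 relates sample complexity to metric entropy, using a selection rule in the style of [Yat85]. Sections 6 and 7 bound the entropy of our two classes. In both we write the prior as a function of independent variables with small total influence, and truncate to low degree as in [LMN93].

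For affiliation we use the sequential monotone coupling of [GG06, DRT19], in random order. For log-concavity we use stochastic localization [Eld13] and the Brownian transport map [MS24]. Related uses of low-degree polynomials appear in [BK25] for regression and in [LD26] for Wasserstein estimation. Section 8 treats symmetric bidders.

## 2 Preliminaries

Bidder $i$ has a type $t_i\in\mathbb R_+^d$ drawn from $D_i$, independently of the other bidders. We write $D=\times_iD_i$. Her value for a bundle $S\subseteq[m]$ is $v_i(t_i,S)$, where the function $v_i$ is known. Absolute values and positive parts of vectors are taken coordinatewise.

**Definition 1.** A valuation is *sublinear* if $v_i(\cdot,\emptyset)=0$ and, for each $S$, the map $t\mapsto v_i(t,S)$ is nonnegative, nondecreasing, positively homogeneous and subadditive.

All valuations below are sublinear. We drop irrelevant coordinates and rescale the others so that $\max_Sv_i(e_j,S)=1$. Then
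$$\|t\|_\infty\le\max_Sv_i(t,S)\le\|t\|_1,\qquad |v_i(t,S)-v_i(t',S)|\le v_i(|t-t'|,S).\tag{1}$$

**Example 1.** Additive, unit-demand and constrained additive valuations are sublinear with $d=m$. XOS valuations with $k$ clauses are sublinear with $d=mk$. So is $v(t,S)=\sum_{e\subseteq S}t_e$ for any $d$ hyperedges $e$, which expresses complements.

Let $\mathrm{SW}(t)$ be the maximum of $\sum_iv_i(t_i,S_i)$ over disjoint bundles. Let $\mathrm{OPT}=\mathrm{OPT}(D)$ be the supremum revenue of randomized, Bayesian incentive compatible (BIC), interim individually rational (IR) mechanisms. Interim payments may be assumed nonnegative, since otherwise all of a bidder's payments can be raised by a constant.

A mechanism is *$\beta$-BIC* if no type $t_i$ gains more than $\beta\|t_i\|_\infty$ in expectation by misreporting. We *learn revenue $\rho$* if, with probability $1-\delta$ over the samples, our mechanism is $\beta$-BIC for $D$, is ex-post IR, and earns at least $\rho$.

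**Definition 2.** For $r\in\mathbb R^d_+$ let $c_r(x,y)=\|(|x-y|-r)^+\|_1$. Let $W_r(P,Q)$ be the infimum of $\mathbb E\,c_r(x,y)$ over couplings of $P$ and $Q$. Thus $W=W_0$ is the $\ell_1$ Wasserstein distance.

The *entropy* $\mathrm{Ent}_r(\mathcal P,\zeta)$ is the logarithm of the least size of a set $\mathcal N$ of distributions such that each $P\in\mathcal P$ has $W_r(P,\nu)\le\zeta$ for some $\nu\in\mathcal N$. We omit $r$ when it is zero.

Finally, $\mathrm{dist}(D,\hat D)$ is the infimum of $\mathbb E\,\mathrm{SW}(|t-\hat t|)$ over couplings in which the pairs $(t_i,\hat t_i)$ are independent across bidders.

Gluing couplings and using sublinearity give
$$W_{r+r'}(P,P'')\le W_r(P,P')+W_{r'}(P',P''),\qquad \mathrm{dist}(D,\hat D)\le \mathrm{SW}(r_1,\dots,r_n)+\sum_iW_{r_i}(D_i,\hat D_i).\tag{2}$$

**Classes of Distributions**

- $P$ is *affiliated* if $P(A)P(B)\le P(A\vee B)P(A\wedge B)$ for all products of intervals $A,B$. Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. This holds whenever $P$ has a density with $f(x)f(y)\le f(x\vee y)f(x\wedge y)$ [KR80]. Product distributions are affiliated.
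- $P$ is *log-concave* if it has a log-concave density on an affine subspace.
- $P$ has *moderate marginals* if $\mathbb Et_j^2\le2(\mathbb Et_j)^2$ for all $j$. MHR marginals are moderate. Hence so are those of a log-concave distribution on $\mathbb R^d_+$.

The median of means estimates a mean to within $\zeta$, with probability $1-\delta$, from $O((1+\mathrm{Var}/\zeta^2)\log(2/\delta))$ samples. Under moderate marginals, $O(\log(2nd/\delta))$ samples therefore give *scale estimates* $w_i$ with $\mathbb Et_i\le w_i\le4\,\mathbb Et_i$.

An additive bidder with moderate marginals buys an item priced at half its mean with probability at least $1/8$, by the Paley–Zygmund inequality. So for such bidders
$$\max_i\|w_i\|_1\le64\,\mathrm{OPT}.\tag{3}$$

## 3 Summary of Our Results

Take $\epsilon\le1/2$. The sample bounds in this table and in Sections 6–8 omit a factor $\mathrm{poly}(n,d,1/\epsilon,1/\beta)\log(2/\delta)$.

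| Valuations | Distributions | Revenue | Samples |
|---|---|---|---|
| additive | log-concave | $(1-\epsilon)\mathrm{OPT}$ | $(nm/\epsilon)^{O(n^2/\epsilon^4)}$ |
| additive, i.i.d. bidders | log-concave | $(1-\epsilon)\mathrm{OPT}$ | $(2m)^{O_\epsilon(1)}$ |
| sublinear | log-concave | $(1-\epsilon)\mathrm{OPT}$ | $\exp O(\epsilon^{-4}\log^5(nd/\epsilon))$ |
| additive | affiliated, moderate marginals | $(1-\epsilon)\mathrm{OPT}$ | $\exp O(n\epsilon^{-2}\log^2(nm/\epsilon))$ |
| sublinear | affiliated on $[0,H]^d$ | $(1-\epsilon)\mathrm{OPT}-\epsilon dH$ | $\exp O(n\epsilon^{-2}\log^2(nd/\epsilon))$ |

## 4 Robustness with Polynomially Many Replicas

We are given a model $\hat D=\times_i\hat D_i$, a mechanism $\hat M$ that is BIC and IR for it, and samples from $D$. Assume $\mathbb E\|t_i\|_1^2\le L^2$ under both distributions. Fix $\beta,\eta\in(0,1)$ and set
$$\gamma=\frac{\beta}{12n^2d},\qquad\kappa=4(n-1)\gamma.$$

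**Cells.** Cut $\{t\ge0:\|t\|_1\le L/\gamma\}$ by a grid of side $\gamma L/d$. The remaining types form one *overflow* cell. The cells of bidder $i$ are those of positive $\hat D_i$-mass, and $\hat C_i$ is the induced distribution on them.

To *run $\hat M$ on a profile of cells $c$*, draw each report from $\hat D_i$ conditioned on $c_i$, independently. Let $x_i(c)$ be the resulting bundle of bidder $i$. Define
$$g_i(t,c)=\mathbb E\,v_i(t,x_i(c)),\qquad V_i(t,c_i)=\mathbb E_{c_{-i}\sim\hat C_{-i}}\,g_i(t,c),\qquad V_i^-(t,c_i)=V_i(t,c_i)-\kappa\|t\|_1.$$
Let $p_i(c_i)$ be the interim payment in $\hat M$, averaged over the cell. By IR, $p_i(c_i)\le L/\gamma$ except at the overflow cell.

**Tests.** Fix a $\gamma$-net in $\ell_1$ of the simplex $\{\tau\ge0:\|\tau\|_1=1\}$, of size at most $(3/\gamma)^d$. The *tests* of bidder $\ell$ are the functions $c_\ell\mapsto g_i(\tau,c_\ell,c_{-\ell})$, for all $i$, all $\tau$ in the net, and all $c_{-\ell}$. They take values in $[0,1]$. The logarithm of their number is $O(nd\log(d/\gamma))$.

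A distribution on the cells of $\ell$ is *$\alpha$-balanced* if every test has the same expectation as under $\hat C_\ell$, up to $\alpha$. A tuple of cells is *balanced* if its empirical distribution is $\gamma$-balanced. By Hoeffding's inequality, we can choose $K=O(\gamma^{-2}nd\log(d/\gamma))$ so that $K$ independent draws from $\hat C_\ell$ are balanced with probability at least $1-\gamma^2$.

**Lemma 1.** *If the cells $c_\ell$, $\ell\ne i$, are independent with $2\gamma$-balanced laws, then for all $t$ and $c_i$,*
$$|\mathbb E_{c_{-i}}g_i(t,c)-V_i(t,c_i)|\le\kappa\|t\|_1.$$

*Proof.* For $n=1$ the left side is zero. Otherwise, first let $t$ lie in the net. Replace the law of $c_\ell$ by $\hat C_\ell$, one bidder at a time. With the other cells fixed, $g_i(t,\cdot)$ is a test, so each replacement changes the expectation by at most $2\gamma$. Passing from the net to the simplex costs another $2\gamma$, by (1). The total is $2n\gamma\le\kappa$, and homogeneity finishes the proof. ∎

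**Algorithm 1.** The input is a report $b_i$ and a batch of $K-1$ *replica* types for each bidder $i$.

1. For each $i$, run the following VCG auction among $K$ participants, whose types are $b_i$ and the replicas.
   - An outcome gives each participant a cell and a flag in $\{0,1\}$. The $K$ cells must form a balanced tuple, and an overflow cell must have flag $0$.
   - A participant of type $t$ values cell $c$ with flag $z$ at $z\,\omega_i(t,c)$, where $\omega_i(t,c)=V_i^-(t,c)-(1-\eta)p_i(c)$.
   - Choose uniformly among the outcomes of maximum total value.
2. Let $c_i,z_i$ be the cell and flag of bidder $i$. Let $\pi_i$ be her Clarke payment plus $z_i(1-\eta)p_i(c_i)$.
3. Run $\hat M$ on $c$. Bidder $i$ receives $S_i=x_i(c)$ if $z_i=1$, and $S_i=\emptyset$ otherwise.
4. She pays $\lambda_iv_i(b_i,S_i)$, where $\lambda_i=\pi_i/V_i^-(b_i,c_i)$, or $\lambda_i=0$ if $\pi_i=0$.

Changing one flag to $0$ preserves feasibility, so reported VCG utilities are nonnegative. Hence $0\le\pi_i\le z_iV_i^-(b_i,c_i)$ and $\lambda_i\in[0,1]$. The mechanism is therefore ex-post IR.

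**Lemma 2.** *Suppose the batches are drawn independently across bidders, and truthful reporting gives each $c_i$ a $2\gamma$-balanced law. Then Algorithm 1 is $\beta$-BIC, and its revenue is at least $(1-\eta)\sum_i\mathbb E[z_ip_i(c_i)]$. For $n=1$ it is exactly truthful for every batch.*

*Proof.* Call $z_iV_i^-(t,c_i)-\pi_i$ the nominal utility of type $t$. It is her utility in the VCG auction, so truthful reporting maximizes it.

Condition on the result of Steps 1–2 for bidder $i$. By Lemma 1, the expected value of $S_i$ to any type $t$ lies between $z_iV_i^-(t,c_i)$ and $z_iV_i^-(t,c_i)+2\kappa\|t\|_1$. Taking $t=b_i$ shows that every report pays at least $\pi_i$ in expectation. This gives the revenue bound. It also shows that the utility of any report exceeds its nominal utility by at most $2\kappa\|t\|_1$.

A truthful report has utility at least $(1-\lambda_i)z_iV_i^-(t,c_i)$, which equals its nominal utility. So lying gains at most $2\kappa\|t\|_1\le\beta\|t\|_\infty$. For $n=1$ we have $\kappa=0$, and Lemma 1 needs no hypothesis. ∎

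**Lemma 3.** *Suppose the reports and replicas of each bidder $i$ are independent draws from $D_i$. Then $c_i$ has a $\gamma$-balanced law, and*
$$\sum_i\mathbb E[z_ip_i(c_i)]\ge\mathrm{Rev}(\hat M,\hat D)-\frac{2\,\mathrm{dist}(D,\hat D)+n(3\kappa+5\gamma)L}{\eta}.$$

*Proof.* The $K$ participants are exchangeable. So the law of $c_i$ is the expected empirical distribution of a balanced tuple, and is $\gamma$-balanced.

Fix a coupling of $D_i$ with $\hat D_i$ for each $i$, and let $\Delta=\mathbb E\,\mathrm{SW}(|t-\hat t|)$. Use these couplings to give each participant a partner type, independently. Let $\hat t_i$ be the partner of bidder $i$, let $\hat c_i$ be its cell, and let $e_i=|t_i-\hat t_i|$. Let $U_i$ and $R_i$ be her expected utility and payment in $\hat M$ under $\hat D$.

By exchangeability, $\mathbb E[z_i\omega_i(t_i,c_i)]$ is $1/K$ times the expected maximum total value. We bound it in both directions.

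*Lower bound.* Consider the following outcome. If the partners' cells form a balanced tuple, give each participant its partner's cell, with flag $1$ unless the cell is the overflow. Otherwise take any balanced tuple with all flags $0$. Let $E$ be the event that bidder $i$ has flag $1$ in this outcome. By Markov's inequality and the choice of $K$, $\Pr[E^c]\le2\gamma^2$.

Let $s$ be a fresh draw from $\hat D_i$ conditioned on $\hat c_i$. Then $s\sim\hat D_i$, and
$$\mathbb E\|\hat t_i-s\|_1\le\gamma L+2\,\mathbb E\big[\|\hat t_i\|_1\mathbf 1\{\|\hat t_i\|_1>L/\gamma\}\big]\le3\gamma L.$$
Thus $\mathbb EV_i(\hat t_i,\hat c_i)\ge U_i+R_i-3\gamma L$. By Cauchy–Schwarz, restricting to $E$ loses at most $\sqrt2\gamma L$. Since $p_i\ge0$ and $\mathbb Ep_i(\hat c_i)=R_i$,
$$\mathbb E[z_i\omega_i(t_i,c_i)]\ge\mathbb E[\mathbf 1_E\,\omega_i(t_i,\hat c_i)]\ge U_i+\eta R_i-\mathbb EV_i(e_i,\hat c_i)-(\kappa+5\gamma)L.\tag{4}$$

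*Upper bound.* Since $\hat M$ is BIC and IR, the interim utility of $\hat t_i$ is at least $z_i(V_i(\hat t_i,c_i)-p_i(c_i))$. Therefore
$$\mathbb E[z_i\omega_i(t_i,c_i)]\le U_i+\mathbb EV_i(e_i,c_i)+\eta\,\mathbb E[z_ip_i(c_i)].\tag{5}$$

*The error terms.* The bundles $x_i(\hat c)$ are disjoint, so $\sum_i\mathbb EV_i(e_i,\hat c_i)\le\Delta$. The pairs $(e_i,c_i)$ are independent across bidders, so Lemma 1 gives
$$\sum_i\mathbb EV_i(e_i,c_i)\le\mathbb E\sum_ig_i(e_i,c)+2n\kappa L\le\Delta+2n\kappa L.$$
Combine (4) and (5), sum over $i$, and take the infimum over couplings. ∎

**Theorem 1 (Robustness).** *Given $\hat D$, $\hat M$ and $\mathrm{poly}(n,d,1/\beta)\log(2/\delta)$ samples from $D$, we can learn revenue*
$$(1-\eta)\,\mathrm{Rev}(\hat M,\hat D)-\frac{2\,\mathrm{dist}(D,\hat D)+\beta L}{\eta}.$$

*Proof.* Split the samples of each bidder into $O(\gamma^{-4}(nd\log(d/\gamma)+\log(2/\delta)))$ batches. The mechanism picks a uniformly random batch for each bidder, independently, and runs Algorithm 1.

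Given a batch, the conditional expectation of a test of $c_i$ lies in $[0,1]$. That of $z_ip_i(c_i)$ lies in $[0,L/\gamma]$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ all averages over batches are within $\gamma$ and $\gamma L$, respectively, of their means.

On this event Lemma 3 shows that the cells have $2\gamma$-balanced laws, so Lemma 2 applies. The revenue bound follows from Lemma 3, because $n(3\kappa+6\gamma)\le12n^2\gamma\le\beta$. ∎

## 5 Sample Complexity and Metric Entropy

To apply Theorem 1 we need a nearby model whose optimal revenue is as high as that of $D$. We construct a confidence set and take its most profitable member.

**Lemma 4.** *Suppose $\mathbb E\|t\|_1^2\le L^2$ throughout $\mathcal P$, and $0<\zeta\le L$. From $O((L/\zeta)^2(\mathrm{Ent}_r(\mathcal P,\zeta)+\log(2/\delta)))$ samples of $P\in\mathcal P$ we can construct $\mathcal C\subseteq\mathcal P$ such that, with probability $1-\delta$, $P\in\mathcal C$ and $W_{4r}(P,Q)\le7\zeta$ for all $Q\in\mathcal C$.*

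*Proof.* Let $\mathcal N$ be a smallest cover. For each ordered pair $(\nu,\nu')$ in $\mathcal N$, Kantorovich duality gives bounded continuous $f,g$ with
$$f(x)-g(y)\le c_{2r}(x,y),\qquad\mathbb E_\nu f-\mathbb E_{\nu'}g\ge W_{2r}(\nu,\nu')-\zeta.$$
Put $\phi(z)=\inf_y\{g(y)+c_r(z,y)\}$. Then $\phi(z)-g(y)\le c_r(z,y)$. Since $c_{2r}(x,y)\le c_r(x,z)+c_r(z,y)$, also $f(x)-\phi(z)\le c_r(x,z)$.

The function $\phi$ is $1$-Lipschitz in $\ell_1$, so its variance under $P$ is at most $L^2$. For all pairs simultaneously, compute estimates $\hat\phi$ within $\zeta$ of $\mathbb E_P\phi$.

The pair $(\nu,\nu')$ eliminates $\nu$ if $\mathbb E_\nu f>\hat\phi+2\zeta$. It eliminates $\nu'$ if $\mathbb E_{\nu'}g<\hat\phi-2\zeta$. A candidate $\nu$ with $W_r(P,\nu)\le\zeta$ is never eliminated. Any two survivors satisfy $W_{2r}\le5\zeta$. Let $\mathcal C$ consist of the members of $\mathcal P$ within $W_r$-distance $\zeta$ of a survivor, and apply (2). ∎

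**Theorem 2 (Entropy Suffices).** *Let $D_i\in\mathcal P_i$, where $\mathbb E\|t\|_1^2\le L^2$ throughout each known class $\mathcal P_i$. For any $r=(r_1,\dots,r_n)$, $0<\zeta\le L$ and $\eta\in(0,1)$, we can learn revenue*
$$(1-\eta)\,\mathrm{OPT}-\frac{8\,\mathrm{SW}(r)+16n\zeta}{\eta}$$
*from $(1+\max_i\mathrm{Ent}_{r_i}(\mathcal P_i,\zeta))\cdot\mathrm{poly}(n,d,1/\beta,L/\zeta)\log(2/\delta)$ samples.*

*Proof.* Construct $\mathcal C_i$ by Lemma 4, with failure probability $\delta/(2n)$. Choose $\hat D_i\in\mathcal C_i$ and a BIC, IR mechanism $\hat M$ for $\hat D$, with revenue within $\zeta$ of the supremum over all such choices. This supremum is at most $nL$.

Since $D$ is a candidate, $\mathrm{Rev}(\hat M,\hat D)\ge\mathrm{OPT}-\zeta$. By (2), $\mathrm{dist}(D,\hat D)\le4\,\mathrm{SW}(r)+7n\zeta$. Apply Theorem 1 to fresh samples, with incentive parameter $\min\{\beta,\zeta/L\}$ and failure probability $\delta/2$. ∎

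The theorem also handles mixtures. By rounding the weights, mixtures of $k$ members of $\mathcal P$ have entropy at most $k\,\mathrm{Ent}(\mathcal P,\zeta)+O(k\log(2kL/\zeta))$ at scale $2\zeta$.

### 5.1 Two-segment Markets: a Converse

A class of large entropy can be easy to sell to, for example if all types have the same value for the grand bundle. This is no longer so when the seller has two segments to tell apart.

Let $\mathcal P$ be any class of distributions on $\{0,1\}^k$. For $P_1,P_2\in\mathcal P$, the *market* $(P_1,P_2)$ is the following distribution of additive values for $3k$ items. Draw a segment $s\in\{1,2\}$ uniformly, and then $x\sim P_s$. For each $j\le k$, one item is worth $x_j$ and another is worth $1-x_j$. Each of $k$ *extra* items is worth $s$.

**Theorem 3 (Entropy Is Necessary).** *Suppose a learner maps $N\ge1$ samples to a truthful IR mechanism for one bidder, and earns at least $\mathrm{OPT}-\epsilon k$ in expectation in every market over $\mathcal P$. Then*
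$$N=\Omega\big(\epsilon^2k^{-2}\,\mathrm{Ent}(\mathcal P,4\epsilon k)\big).$$

*Proof.* We first show that
$$\mathrm{OPT}(P,P)\le2k,\qquad\mathrm{OPT}(P,Q)\ge2k+W(P,Q)/2.\tag{6}$$

If type $(1,x)$ receives $q$ extra items in expectation, she pays at most $k+q$. Type $(2,x)$ gets utility at least $q$ by imitating her, and so pays at most $3k-q$. Averaging proves the first inequality.

For the second, choose a Hamming $1$-Lipschitz function $a:\{0,1\}^k\to[0,k]$ with $\mathbb E_Pa-\mathbb E_Qa=W(P,Q)$. Let $S(x)$ be the $k$ non-extra items that $x$ values. For each $x$, offer two options:

- $S(x)$ and a lottery giving $a(x)$ extra items in expectation, at price $k+a(x)$;
- $S(x)$ and all extra items, at price $3k-a(x)$.

Write $h=\|x-y\|_1$. Type $(1,y)$ gets utilities $-h$ and $a(x)-k-h$ from these options. So her first option at $x=y$ is optimal. Type $(2,y)$ gets $a(x)-h\le a(y)$ from either. So her second option at $x=y$ is optimal. The revenue is $2k+W(P,Q)/2$, proving (6).

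Averaging mechanisms over the learner's coins, we may assume that the learner is deterministic. It then has at most $2^{(k+1)N}$ possible outputs. Each output defines a function $x\mapsto p(2,x)\in[0,3k]$, the expected payment of type $(2,x)$.

By Hoeffding's inequality, each $P$ has a list of $O(kN/\epsilon^2)$ points on which all these functions have averages within $\epsilon k$ of their $P$-expectations. Fix one such list for each $P$.

Suppose $P$ and $Q$ have the same list. Then every output earns at most $\epsilon k$ more in $(P,Q)$ than in $(P,P)$. Some output is within $\epsilon k$ of optimal in $(P,Q)$. By (6), $W(P,Q)\le4\epsilon k$. There are $2^{O(k^2N/\epsilon^2)}$ lists, which bounds the entropy. ∎

**Corollary 1.** *Let $\mathcal P_k$ be classes on $\{0,1\}^k$. If $\mathrm{Ent}(\mathcal P_k,\epsilon k)$ is polynomially bounded in $k$ for every fixed $\epsilon$, then for all fixed $n$ and $\epsilon$, polynomially many samples learn revenue $\mathrm{OPT}-\epsilon k$ from $n$ bidders drawn from markets over $\mathcal P_k$. Otherwise, for some $\epsilon$, no polynomial number of samples learns a truthful mechanism with this revenue, even for one bidder.*

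*Proof.* The markets have entropy at most $2\,\mathrm{Ent}(\mathcal P_k,\zeta)$ at scale $2\zeta$. Also $L=3k$ and $\mathrm{OPT}\le4k$. Apply Theorem 2 with $r=0$, $\eta=\epsilon/8$ and $\zeta=\Theta(\epsilon^2k/n)$. The second claim is Theorem 3. ∎

## 6 Affiliated Values

We generate an affiliated vector one bit at a time, in random order. Affiliation lets us measure the effect of one step by its effect on the *sum* of the bits. This effect is small because the bits already revealed form a random sample, which predicts the sum.

**Lemma 5.** *Let $\mathcal P$ be the affiliated distributions on $\mathbb R^d_+$ with $\mathbb E\|t\|_1\le M$ and $\mathbb E\|t\|_1^2\le L^2$, where $L\ge M$. For $\xi\le1/2$,*
$$\mathrm{Ent}(\mathcal P,3\xi M)\le\exp O\Big(\frac1\xi\log^2\frac{dL}{\xi M}\Big).$$

*Proof.* *Step 1: bits.* Let $s=\xi M/d$ and $\Lambda=L^2/(\xi M)$. Encode $t$ by the bits $x_{j\ell}=\mathbf 1\{t_j\ge\ell s\}$ for $1\le\ell\le\lceil\Lambda/s\rceil$. Their number $b$ satisfies $2\le b\le2(dL/(\xi M))^2$.

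Decoding $t_j$ as $s\sum_\ell x_{j\ell}$ has expected $\ell_1$ error at most $ds+L^2/\Lambda=2\xi M$. It therefore suffices to reproduce $x$ with at most $d$ wrong bits in expectation. The sum $Z$ of all bits satisfies $\mathbb EZ\le M/s=d/\xi$.

Let $y\le y'$ be assignments of positive probability to some of the bits, and consider one further bit. Each assignment describes a product of intervals, so affiliation gives
$$\Pr[y,1]\Pr[y',0]\le\Pr[y',1]\Pr[y,0].$$
Equivalently,
$$\Pr[1\mid y]\le\Pr[1\mid y'].\tag{7}$$

*Step 2: influence.* Fix an order of the bits, and let $U_1,\dots,U_b$ be independent and uniform on $(0,1]$. Set the $j$-th bit to $1$ when $U_j$ is at most its conditional probability given the earlier bits. This defines $F(U)\in\{0,1\}^b$ with the law of $x$.

Let $U^{(j)}$ be $U$ with its $j$-th entry resampled. Condition on the first $r$ bits. Call the next bit $x_*$, and let $a$ be its conditional probability of being $1$. Resampling $U_{r+1}$ changes $x_*$ with probability $2a(1-a)$. By (7), the run with $x_*=1$ then dominates the other run at every later step. So the Hamming distance between the runs is the difference of their sums. Hence, conditionally on the first $r$ bits,
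$$\tfrac12\mathbb E\|F(U)-F(U^{(r+1)})\|_2^2=a(1-a)\big(\mathbb E[Z\mid x_*=1]-\mathbb E[Z\mid x_*=0]\big)=\mathrm{Cov}(x_*,Z).$$

Now choose the order uniformly at random. Averaging over the choice of $x_*$ turns the right side into $\mathrm{Var}(Z\mid\text{first }r\text{ bits})/(b-r)$. For $r=0$ this is at most $\mathbb EZ$.

For $r\ge1$, estimate $Z$ by $b/r$ times the sum of the first $r$ bits. Given $x$, the mean squared error of sampling without replacement is
$$\frac{Z(b-Z)(b-r)}{r(b-1)}\le\frac{Z(b-r)}r.$$
The expected conditional variance is at most the expected squared error of any estimator. So step $r+1$ contributes at most $\mathbb EZ/r$. Consequently some order satisfies
$$I:=\tfrac12\sum_j\mathbb E\|F(U)-F(U^{(j)})\|_2^2\le(2+\ln b)\,d/\xi.$$

*Step 3: counting.* The orthogonal (Efron–Stein) decomposition $F=\sum_{A\subseteq[b]}F_A$ satisfies $\sum_A|A|\,\mathbb E\|F_A\|_2^2=I$. Let $k=\lceil36(2+\ln b)/\xi\rceil$. Dropping the terms with $|A|>k$ moves $F$ by at most $\sqrt d/6$ in $L^2$.

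Let $\tilde U$ be $U$ rounded up to multiples of $1/q$, where $q=36b^2$. The runs on $U$ and $\tilde U$ first differ at any given step with probability at most $1/q$. So $\mathbb E\|F(U)-F(\tilde U)\|_2^2\le b^2/q\le d/36$. Conditional expectation given $\tilde U$ therefore also moves $F$ by at most $\sqrt d/6$.

Apply the two projections in turn. The result is within $\sqrt d/3$ of $F$ and has norm at most $\sqrt b$. It lies in the span of the $\mathbb R^b$-valued functions of at most $k$ entries of $\tilde U$. This space does not depend on the distribution, and its dimension is at most $b(bq+1)^k$.

Take a $(\sqrt d/6)$-net of its ball of radius $\sqrt b$. The net has log-size $b^{O(k)}$, and some member $G$ has $\mathbb E\|F-G\|_2^2\le d/4$. Rounding $G$ to $\{0,1\}^b$ leaves at most $d$ wrong bits in expectation. The decoded laws of the rounded members form the required cover. ∎

**Theorem 4.** *Suppose each $D_i$ is affiliated.*

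*(a) For sublinear valuations, given $M\le L$ with $\mathbb E\|t_i\|_1\le M$ and $\mathbb E\|t_i\|_1^2\le L^2$, we can learn revenue $(1-\epsilon)\mathrm{OPT}-\epsilon M$ from $\exp O(n\epsilon^{-2}\log^2(ndL/(\epsilon M)))$ samples.*

*(b) For additive valuations with moderate marginals, we can learn revenue $(1-\epsilon)\mathrm{OPT}$ from $\exp O(n\epsilon^{-2}\log^2(nm/\epsilon))$ samples.*

*Proof.* For (a), combine Theorem 2 and Lemma 5 with $r=0$, $\eta=\epsilon$ and $\xi=\epsilon^2/(48n)$. For (b), obtain scale estimates and set $M=\max_i\|w_i\|_1$ and $L=2M$. These are valid bounds by Minkowski's inequality. Apply (a) with $\epsilon/65$, and use (3). ∎

## 7 Log-concave Values

Under log-concavity we can also control every coordinate simultaneously. This allows arbitrary sublinear valuations and many bidders. We need two auxiliary lemmas. The first is proved in Appendix A.

**Lemma 6.** *Let $\mathcal P$ be the log-concave distributions on $\mathbb R_+^d$ with mean at most $w$. For $\xi,\rho\in(0,1/4]$,*
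$$\text{(a) }\ \mathrm{Ent}(\mathcal P,\xi\|w\|_1)\le(d/\xi)^{O(1/\xi^2)},\qquad\text{(b) }\ \mathrm{Ent}_{\rho w}(\mathcal P,\xi\|w\|_1)\le\exp O\big(\rho^{-2}\log^5(d/\xi)\big).$$

The second replaces (3). It uses VCG with a sampled entry fee, as in [GK16], and the following inequality [LS93, Gué99]. For log-concave $P$ and convex $A=-A$,
$$1-P(3A)\le(1-P(A))^2.\tag{8}$$

**Lemma 7.** *For log-concave types and sublinear valuations, $\mathrm{SW}(\mathbb Et)\le9\,\mathrm{OPT}$.*

*Proof.* Fix $t_{-i}$. Let $p(S)\ge0$ be the drop in the other bidders' optimal welfare when $S$ is removed. Define $u_\lambda(t)=\max_S\{v_i(t,S)-\lambda p(S)\}$. VCG gives bidder $i$ a bundle $S_i$ attaining $u_1(t_i)$, at price $p(S_i)$.

Apply (8) to $A=\{x:v_i(|x|,S)\le p(S)+z\text{ for all }S\}$. This gives $\Pr[u_3>3z]\le\Pr[u_1>z]^2$ for $z>0$. Integrating,
$$\mathbb Eu_3(t_i)\le3\,\mathbb E\min\{u_1(t_i),u_1(t_i')\},$$
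where $t'_i$ is an independent copy of $t_i$.

Add the entry fee $u_1(t'_i)$ to VCG, and discard the bundle of any bidder who declines. This is truthful and IR. By symmetry, the fee earns at least half the expected minimum, hence at least $\mathbb Eu_3(t_i)/6$.

Finally, $v_i(t_i,S_i)\le3p(S_i)+u_3(t_i)$. Summing over bidders gives $\mathbb E\,\mathrm{SW}(t)\le3\,\mathrm{OPT}+6\,\mathrm{OPT}$. Since SW is convex, Jensen's inequality finishes the proof. ∎

**Theorem 5.** *Suppose each $D_i$ is log-concave. We can learn revenue $(1-\epsilon)\mathrm{OPT}$*

*(a) from $(nm/\epsilon)^{O(n^2/\epsilon^4)}$ samples, for additive valuations;*

*(b) from $\exp O(\epsilon^{-4}\log^5(nd/\epsilon))$ samples, for all sublinear valuations.*

*Proof.* Obtain scale estimates, and put $M=\max_i\|w_i\|_1$. We apply Theorem 2 and Lemma 6 with $L=2M$, $\zeta=\xi M$ and $\eta=\epsilon/2$. Let $c$ be a small absolute constant.

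For (a), take $r=0$ and $\xi=c\epsilon^2/n$, and use (3).

For (b), take $r_i=\rho w_i$, $\rho=c\epsilon^2$ and $\xi=c\epsilon^2/(nd)$. Lemma 7 gives $\mathrm{SW}(w)\le36\,\mathrm{OPT}$, and (1) gives $M\le d\,\mathrm{SW}(w)$.

In both cases the additive loss in Theorem 2 is at most $\epsilon\,\mathrm{OPT}/2$. ∎

## 8 Symmetric Bidders

For symmetric additive bidders, competition removes $n$ from the exponents. The division into few and many bidders follows [CH13].

**Corollary 2.** *Fix $\epsilon$. For any number of i.i.d. additive bidders, revenue $(1-\epsilon)\mathrm{OPT}$ can be learned from $(2m)^{O_\epsilon(1)}$ samples under log-concavity. It can be learned from $(2m)^{O_\epsilon(\log 2m)}$ samples under affiliation with MHR marginals.*

*Proof.* If $n<e^{1/\epsilon}$, use Theorem 5(a) or 4(b). Otherwise sell each item in a second-price auction.

Let $X_1\le\dots\le X_n$ be the sorted values for one item, and let $X_0=0$. For an MHR distribution, $(n-k+1)\,\mathbb E[X_k-X_{k-1}]$ is nonincreasing in $k$ [BP66]. Summing the spacings gives $\mathbb EX_n\ge(\ln n)\,\mathbb E[X_n-X_{n-1}]$. So the revenue is at least $1-\epsilon$ times the optimal welfare. ∎

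# Appendix

## A Missing Details from Section 7

Here $C$ denotes an absolute constant, which may change between occurrences. The $H_\alpha$ are the orthonormal Hermite polynomials.

**Lemma 8.** *Let $X\in\mathbb R^d$ be centered, log-concave and compactly supported. Let $\sigma^2=\mathbb E\|X\|_2^2>0$ and $\xi\in(0,1)$. We can couple $X$ with $F=\sum_\alpha F_\alpha H_\alpha(g)$, where $g$ is a sequence of independent standard Gaussians, so that:*

1. *$\mathbb E\|X-F\|_2^2\le\xi^2\sigma^2$ and $\mathbb E\|F\|_2^2\le\sigma^2$.*
2. *$\sum_\alpha|\alpha|\,\|F_\alpha\|_2^2\le5\sigma^2$.*
3. *For some $N=O(d^2/\xi^4)$, the terms involving any $g_\ell$ with $\ell>N$ have total squared norm at most $\xi^2\sigma^2$.*
4. *Suppose $\mathrm{Cov}(X)=I$, $p\ge\max\{2,\ln2d\}$ and $0<\varphi<1$. Put $\tilde F=\sum_\alpha(\cos\varphi)^{|\alpha|}F_\alpha H_\alpha(g)$. Then $\|\langle\theta,\tilde F-F\rangle\|_{L^p}\le C\varphi p^{3/2}$ for every unit vector $\theta$.*

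*Proof.* Let $Y_u=uX+B'_u$, where $B'$ is an independent Brownian motion. Let $a_u(y)=\mathbb E[X\mid Y_u=y]$ and $A_u=\mathrm{Cov}(X\mid Y_u)$. We use the following facts about stochastic localization; see [KL25].

- $B_u=Y_u-\int_0^ua_s(Y_s)\,ds$ is a Brownian motion, and $d\,a_u(Y_u)=A_u\,dB_u$.
- $A_u=\nabla a_u(Y_u)$ and $0\preceq A_u\preceq I/u$.
- If $\mathrm{Cov}(X)=I$, then $\Pr[\|A_u\|_{op}\ge2]\le e^{-1/(Cu)}$ for $u\le u_0:=1/(C\ln^22d)$.

Set $T=d/(\xi\sigma)^2$ and $F=a_T(Y_T)$. Then $\mathbb E\|X-F\|_2^2=\mathbb E\,\mathrm{tr}A_T\le d/T$. Since $F$ is a conditional expectation of $X$, claim 1 follows.

By compact support, $a_u$ is smooth with bounded derivatives. So $Y$ is the strong solution of $dY=a_u(Y)\,du+dB$, and $F$ is a Malliavin differentiable function of $B$ [Nua06, §2.2]. Its derivative at time $s$ is $G_s=A_TJ_{s,T}$, where $\partial_uJ_{s,u}=A_uJ_{s,u}$ and $J_{s,s}=I$.

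Grönwall's inequality gives $\|J_{s,T}\|_{op}\le T/s$, so $\|G_s\|_{op}\le1/s$. Also $\partial_sG_s=-G_sA_s$ and $G_T=A_T$. Hence, in either the operator or the Hilbert–Schmidt norm,
$$\|G_s-G_{s'}\|\le\int_s^{s'}\|A_u\|\,\frac{du}u\qquad(0<s\le s'\le T).\tag{9}$$
Hardy's inequality states that $\int_0^\infty\big(\int_s^\infty f(u)\,du/u\big)^2ds\le4\int_0^\infty f^2$. With $s'=T$ in (9), it yields
$$\Big(\int_0^T\|G_s\|^2ds\Big)^{1/2}\le\sqrt T\,\|A_T\|+2\Big(\int_0^T\|A_u\|^2du\Big)^{1/2}.\tag{10}$$

Divide $[0,T]$ into equal intervals of length $h$. Choose an orthonormal basis $(\psi_\ell)$ of $L^2([0,T];\mathbb R^d)$ whose first $N=dT/h$ members span the step functions on these intervals. Put $g_\ell=\int\langle\psi_\ell,dB\rangle$. Differentiating the Hermite expansion gives
$$\sum_\alpha\alpha_\ell\|F_\alpha\|_2^2=\mathbb E\Big\|\int_0^TG_s\psi_\ell(s)\,ds\Big\|_2^2.\tag{11}$$

*Claim 2.* Let $x=\mathbb E\,\mathrm{tr}A_T$. The Itô isometry gives $\mathbb E\int_0^T\|A_u\|_{HS}^2\,du=\sigma^2-x$. Also $T\|A_T\|_{HS}^2\le\mathrm{tr}A_T$. Summing (11) over $\ell$ and using (10),
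$$\sum_\alpha|\alpha|\,\|F_\alpha\|_2^2=\mathbb E\int_0^T\|G_s\|_{HS}^2\,ds\le\big(\sqrt x+2\sqrt{\sigma^2-x}\big)^2\le5\sigma^2.$$

*Claim 3.* Borell's lemma gives $\mathbb E\|X\|_2^4\le C\sigma^4$. So $\mathbb E\|A_u\|_{HS}^2\le\mathbb E(\mathrm{tr}A_u)^2\le C\sigma^4$.

The sum of (11) over $\ell>N$ bounds the quantity in claim 3. It equals the expected squared distance from $G$ to the step functions. Compare $G_s$ with its value at the right end of its interval. By (9) and Minkowski's inequality, the sum is at most
$$C\sigma^4\int_0^\infty\ln^2(1+h/s)\,ds=O(\sigma^4h).$$
Take $h$ to be a sufficiently small constant multiple of $\xi^2/\sigma^2$.

*Claim 4.* For $u\le u_0$, the $L^p$ norm of $\|A_u\|_{op}^2$ is at most $4+u^{-2}e^{-1/(Cpu)}$. For $u>u_0$ it is at most $u^{-2}$. These bounds integrate to $O(p+\ln^22d)=O(p^2)$. Here $T\ge1$, so $\sqrt T\|A_T\|_{op}\le1$. By (10), the gradient of $f=\langle\theta,F\rangle$ with respect to $g$ has length at most $Cp$ in $L^p$.

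We now use the Maurey–Pisier rotation argument [Pis86]. Let $g'$ be an independent copy of $g$, and let $g^\tau=g\cos\tau+g'\sin\tau$. The derivative of $g^\tau$ in $\tau$ is a standard Gaussian sequence independent of $g^\tau$. Hence $\frac d{d\tau}f(g^\tau)$ has $L^p$ norm at most $\sqrt p\cdot Cp$. Integrate over $[0,\varphi]$. Since $\langle\theta,\tilde F\rangle=\mathbb E[f(g^\varphi)\mid g]$, Jensen's inequality finishes the proof. ∎

*Proof of Lemma 6.* It suffices to achieve error $O(\xi)\|w\|_1$ and then rescale $\xi$. Drop the coordinates with $w_j=0$. Conditioning on a large ball preserves log-concavity, and changes the distribution (in $W$) and its first two moments arbitrarily little. So we may assume compact support. Moderate marginals give $\mathrm{Var}(t_j)\le w_j^2$. Point masses are constant polynomials, so the nets below also cover them.

(a) Let $y_j=t_j/\sqrt{w_j}$ and $X=y-\mathbb Ey$. Then $\sigma^2\le\|w\|_1$. By claims 1–3 of Lemma 8, $y$ is within $3\xi\sqrt{\|w\|_1}$ in $L^2$ of a polynomial map of degree $k=\lceil5/\xi^2\rceil$ in $N$ Gaussians.

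This map has norm $O(\sqrt{\|w\|_1})$ in a fixed space of dimension at most $d(N+1)^k$. A net of that ball at radius $\xi\sqrt{\|w\|_1}$ has log-size $(d/\xi)^{O(1/\xi^2)}$. By Cauchy–Schwarz, a Euclidean error $e$ in $y$ causes an $\ell_1$ error at most $e\sqrt{\|w\|_1}$ in $t$. So the rescaled laws of the net members form the cover.

(b) Write $t_j=\mathbb Et_j+\sigma_j\langle\theta_j,X\rangle$. Here $X$ is centered with identity covariance in dimension at most $d$, the $\theta_j$ are unit vectors, and $\sigma_j\le w_j$. Apply Lemma 8 with $\xi/\sqrt d$ in place of $\xi$.

Take $p=\lceil\ln(d/\xi)\rceil$, and choose $\varphi=\Theta(\rho p^{-3/2})$ so that the bound in claim 4 is at most $\rho/e$. Then $Z_j=\langle\theta_j,\tilde F-F\rangle$ satisfies
$$\mathbb E(|Z_j|-\rho)^+\le\rho^{1-p}\,\mathbb E|Z_j|^p\le e^{-p}\le\xi.$$

Delete from $\tilde F$ all terms that involve a Gaussian beyond the first $N$, or have degree above $k=\lceil2p/\varphi^2\rceil$. The first deletion costs at most $\xi$ in $L^2$. The second costs at most $\sqrt d\,(\cos\varphi)^k\le\sqrt d\,e^{-p}\le\xi$.

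Together with claim 1, this gives polynomials $Q_j$ of degree at most $k$, in the same $N$ Gaussians, with
$$\mathbb E(|t_j-Q_j|-\rho w_j)^+\le4\xi w_j,\qquad\|Q_j\|_{L^2}\le2w_j.$$
Round each $Q_j$ to a $\xi w_j$-net of this ball of polynomials. The resulting cover has log-size $O(d(N+1)^k\log(1/\xi))$. Since $\log N=O(p)$ and $k=O(p^4/\rho^2)$, this is $\exp O(p^5/\rho^2)$. ∎
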